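\documentclass[11pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\op}{o_{\mathbb{P}}}
\newcommand{\Op}{O_{\mathbb{P}}}
\newcommand{\lse}{\overline{\theta}_n}
\newcommand{\ub}{\overline{u}_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{flushleft}
{\Large\bf Least squares estimation from noisy non invertible measurements:
a short proof of asymptotic normality.}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{flushleft}
{\bf ABSTRACT. Gassiat and Landelle proved that the least squares estimator is consistent and
asymptotically normal in a semiparametric regression model arising in bearings-only tracking.
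We give a short proof under the same assumptions. It compares the minimum of the criterion with
its values at two points. The criterion is never differentiated, no preliminary rate of
convergence is needed, and the noise is controlled by one variance computation and the
Lindeberg--Feller Theorem. The same argument linearizes the estimator when the trajectory noise
is dependent, however slowly the covariances tend to zero.}
\end{flushleft}

\section{Introduction}

Bearings-only tracking (BOT) is the problem of locating a moving target from the directions in
which a moving observer sees it. To allow the target to deviate at random from a parametric path,
Gassiat and Landelle \cite{GL} introduced the model
\begin{equation}
\label{eq:model}
\left\{
\begin{array}{l}
X_k=S_\theta(t_k)+\e_k,\\
Y_k=\Psi(X_k,t_k)+V_k,
\end{array}
\right.
\qquad k=1,\ldots,n.
\end{equation}
The paths $S_\theta:[0,1]\to\R^d$, $\theta\in\Theta$, and the measurement function
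$\Psi:\R^d\times[0,1]\to\R$ are given, and only the $Y_k$ are recorded. The observation errors
$V_k$ are i.i.d., with mean $0$ and variance $\sigma^2$. They are independent of the trajectory
noise $(\e_k)$, whose law is unknown. In BOT, $d=2$ and, for an observer located at $O(t)$,
\begin{equation}
\label{eq:bot}
\Psi(x,t)=\arctan\frac{x_2-O_2(t)}{x_1-O_1(t)}.
\end{equation}
The main theorem on least squares in this model, \cite[Theorem 2]{GL}, gives a linear expansion of
the estimator and its gaussian limit. It rests on the consistency result \cite[Theorem 1]{GL}.
Our purpose is to prove both statements in full with fewer tools. We do not revisit the likelihood
theory of \cite{GL}.

In \cite{GL}, consistency is derived from a law of large numbers proved by truncation, the uniform
convergence of the criterion, and a general theorem on $M$-estimators. For asymptotic normality,
two methods are standard. The first one, used in \cite{GL} and earlier by Jennrich \cite{Je} and
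Wu \cite{Wu}, expands the gradient of the criterion. One has to control a random Hessian on a
neighborhood of the true parameter, and then to invert it. The second one approximates the
criterion by a quadratic function and compares the estimator with the minimizer of that function,
see Chernoff \cite{Ch}, Pollard \cite[Section VII.1]{Po}, Sherman \cite{Sh} and
\cite[Theorem 5.23]{vdV}. There, one first proves that the estimator is $\sqrt n$-consistent.
Among other approaches, Pollard and Radchenko \cite{PR} treat nonlinear regression with empirical
process bounds, and Kuchibhotla \cite{Ku} linearizes a root of the gradient with a fixed point
theorem. The short arguments of Hjort and Pollard \cite{HP} require a convex criterion, which we
do not have.

We take from the second method the idea of comparing values of the criterion, and we dispense with
its rate step. Comparison with the true parameter gives consistency. Here we use the basic
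inequality of least squares theory (see \cite{Wu}, \cite{vdG}) and a finite covering as in
\cite{Je}. Comparison with the linear approximation of the estimator then bounds the linearization
error by a vanishing multiple of that approximation, see (\ref{eq:rel}). This gives the rate and
the expansion at once. It is obtained by moving a remainder to the left-hand side, as is done for
estimating equations in \cite[Theorem 5.21]{vdV}. Bounds of this relative type also appear in
\cite{Ku}. The individual devices are thus classical, and our contribution is to combine them so
that only finitely many linear averages of the noise have to be shown small at each step. No
truncation, maximal inequality, random matrix inversion or general theorem on $M$-estimators is
left in the proof.

In what follows, $t_k=k/n$, the set $\Theta\subset\R^m$ is compact, and probabilities are computed
under the true parameter $\theta^*$. We write $\|\cdot\|$ for the euclidean norm and
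$\|\cdot\|_\infty$ for the supremum norm on $[0,1]$.

Section \ref{sec:ls} contains the two results, Theorems \ref{theo:cons} and \ref{theo:clt}, with
their proofs, followed by an application to BOT. Section \ref{sec:further} shows what the same
proofs give under weaker assumptions, in particular for dependent noise.

\section{Least squares estimation}
\label{sec:ls}

Put $f_\theta(t)=\Psi[S_\theta(t),t]$. Assumptions \ref{ass:iid} to \ref{ass:smooth} are those of
\cite{GL}, with the same numbering. The first three express independence, observability, and the
absence of bias due to the trajectory noise.

\begin{assumption}
\label{ass:iid}
The $\e_k$ are independent and have a common law.
\end{assumption}

\begin{assumption}
\label{ass:obs}
The only $\theta\in\Theta$ for which $f_\theta=f_{\theta^*}$ almost everywhere on $[0,1]$ is
$\theta^*$.
\end{assumption}

\begin{assumption}
\label{ass:mean}
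$\esp\,\Psi[S_\theta(t)+\e_1,t]=f_\theta(t)$ on $\Theta\times[0,1]$.
\end{assumption}

The least squares estimator $\lse$ is any measurable minimizer over $\Theta$ of
\[
M_n(\theta)=\frac1n\sum_{k=1}^n\bigl(Y_k-f_\theta(t_k)\bigr)^2 .
\]
We shall use the notation
\[
\xi_k=Y_k-f_{\theta^*}(t_k),\qquad
\Delta_\theta=f_\theta-f_{\theta^*},\qquad
\ip{a}{b}=\frac1n\sum_{k=1}^n a_kb_k .
\]
Inside the brackets, a function $h$ on $[0,1]$, possibly vector or matrix valued, stands for the
sequence $(h(t_k))_{k\le n}$. The squares $\xi_k^2$ cancel in differences of the criterion:
\begin{equation}
\label{eq:basic}
M_n(\theta)-M_n(\theta^*)=\ip{\Delta_\theta}{\Delta_\theta}-2\ip{\xi}{\Delta_\theta}.
\end{equation}
Both theorems will be read from this identity.

\subsection{Consistency}

\begin{assumption}
\label{ass:mom}
The map $(\theta,t)\mapsto f_\theta(t)$ is continuous on $\Theta\times[0,1]$. The variables
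$\Psi[S_{\theta^*}(t)+\e_1,t]^2$, $t\in[0,1]$, are uniformly integrable, and their expectation is
continuous in $t$.
\end{assumption}

\begin{thm}[{\cite[Theorem 1]{GL}}]
\label{theo:cons}
If Assumptions \ref{ass:iid} to \ref{ass:mom} hold, then $\lse\to\theta^*$ in probability.
\end{thm}

We first record what is needed about the noise.

\begin{lemma}
\label{lem:noise}
If Assumptions \ref{ass:iid}, \ref{ass:mean} and \ref{ass:mom} hold, then for every continuous $h$
on $[0,1]$,
\[
\ip{\xi}{h}=\Op(n^{-1/2})\qquad\text{and}\qquad L_n:=\frac1n\sum_{k=1}^n|\xi_k|=\Op(1).
\]
\end{lemma}

\begin{proof}
The $\xi_k$ are independent, and $\xi_k$ has the law of $\zeta(t_k)$, where
\[
\zeta(t)=\Psi[S_{\theta^*}(t)+\e_1,t]-f_{\theta^*}(t)+V_1 .
\]
This variable is centered, and its variance
$v(t)=\esp\{\Psi[S_{\theta^*}(t)+\e_1,t]^2\}-f_{\theta^*}(t)^2+\sigma^2$ is continuous. Hence
$\esp\ip{\xi}{h}^2\le\|v\|_\infty\|h\|_\infty^2/n$ for real $h$, and
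$\esp L_n\le\|v\|_\infty^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:cons}]
Let $Q(\theta)=\int_0^1\Delta_\theta(t)^2dt$ and fix $\eta>0$. The map
$(\theta,t)\mapsto\Delta_\theta(t)$ is bounded and uniformly continuous. So the Riemann sums
$\ip{\Delta_\theta}{\Delta_\theta}$ tend to $Q(\theta)$ uniformly in $\theta$, and there is a finite
set $F\subset\Theta$ such that every $\Delta_\theta$ is within $\eta$ of some $\Delta_\tau$,
$\tau\in F$, in supremum norm. Since $M_n(\lse)\le M_n(\theta^*)$, identity (\ref{eq:basic}) gives
\[
Q(\lse)\le 2\ip{\xi}{\Delta_{\lse}}+o(1)
\le 2\max_{\tau\in F}|\ip{\xi}{\Delta_\tau}|+2\eta L_n+o(1).
\]
By Lemma \ref{lem:noise}, the maximum is $\op(1)$ and $L_n=\Op(1)$. As $\eta$ is arbitrary,
$Q(\lse)=\op(1)$. By Assumption \ref{ass:obs}, the continuous function $Q$ is bounded away from $0$
on each compact set $\{\theta\in\Theta:\|\theta-\theta^*\|\ge\delta\}$, $\delta>0$. The theorem
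follows.
\end{proof}

\subsection{Asymptotic normality}

\begin{assumption}
\label{ass:smooth}
On some neighborhood $U$ of $\theta^*$, the gradient $\nabla_\theta f_\theta(t)$ and the Hessian
$D^2_\theta f_\theta(t)$ exist, and they are jointly continuous on $U\times[0,1]$.
\end{assumption}

Here $U\subset\Theta$ is a neighborhood in $\R^m$, as in \cite{GL}, where the gradient of $M_n$ is
set to zero at $\lse\in U$. Write $\dot f(t)$ and $\ddot f(t)$ for the gradient and the Hessian at
$\theta^*$, and set
\[
I_R=\int_0^1\dot f(t)\dot f(t)^Tdt,\qquad
I_\Psi=\int_0^1\esp\bigl\{\Psi[S_{\theta^*}(t)+\e_1,t]-f_{\theta^*}(t)\bigr\}^2\,
\dot f(t)\dot f(t)^Tdt .
\]

\begin{thm}[{\cite[Theorem 2]{GL}}]
\label{theo:clt}
Suppose that Assumptions \ref{ass:iid} to \ref{ass:smooth} hold and that $I_R$ is invertible. Then
\begin{equation}
\label{eq:lin}
\sqrt n(\lse-\theta^*)=I_R^{-1}\frac1{\sqrt n}\sum_{k=1}^n
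\bigl\{\Psi[S_{\theta^*}(t_k)+\e_k,t_k]-f_{\theta^*}(t_k)+V_k\bigr\}\dot f(t_k)+\op(1),
\end{equation}
and the limit law of $\sqrt n(\lse-\theta^*)$ is
${\cal N}\bigl(0,\,I_R^{-1}[I_\Psi+\sigma^2I_R]I_R^{-1}\bigr)$.
\end{thm}

\begin{proof}
Equip $\R^m$ with the norm $|u|=(u^TI_Ru)^{1/2}$, and let
\[
\ub=\lse-\theta^*,\qquad w_n=I_R^{-1}\ip{\xi}{\dot f}.
\]
Both tend to $0$ in probability, by Theorem \ref{theo:cons} and Lemma \ref{lem:noise}. We may
therefore work on the event, of probability tending to $1$, where $\lse$ and $\theta^*+w_n$ lie in a
fixed closed ball $B\subset U$ centered at $\theta^*$. Since $D^2_\theta f_\theta(t)$ is uniformly
continuous on $B\times[0,1]$, Taylor's formula gives
\begin{equation}
\label{eq:taylor}
\Delta_{\theta^*+u}=u^T\dot f+\tfrac12u^T\ddot f\,u+r_u,\qquad
\|r_u\|_\infty=o(|u|^2)\quad\text{as }u\to0 .
\end{equation}
Now $\ip{\dot f}{\dot f^T}$ is a Riemann sum for $I_R$, the matrix $\ip{\xi}{\ddot f}$ is $\op(1)$
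by Lemma \ref{lem:noise}, and $|\ip{\xi}{r_u}|\le L_n\|r_u\|_\infty$. Hence, for $u=\ub$ and for
$u=w_n$,
\[
\ip{\Delta_{\theta^*+u}}{\Delta_{\theta^*+u}}=|u|^2+\op(1)|u|^2,\qquad
\ip{\xi}{\Delta_{\theta^*+u}}=u^TI_Rw_n+\op(1)|u|^2,
\]
and (\ref{eq:basic}) becomes
\[
M_n(\theta^*+u)-M_n(\theta^*)=|u-w_n|^2-|w_n|^2+\op(1)|u|^2 .
\]
The inequality $M_n(\lse)\le M_n(\theta^*+w_n)$ thus implies that, for some nonnegative
$\rho_n=\op(1)$,
\begin{equation}
\label{eq:compare}
|\ub-w_n|^2\le\rho_n\bigl(|\ub|^2+|w_n|^2\bigr)\le\rho_n\bigl(2|\ub-w_n|^2+3|w_n|^2\bigr).
\end{equation}
When $\rho_n\le1/4$, this yields $|\ub-w_n|^2\le6\rho_n|w_n|^2$. Therefore
\begin{equation}
\label{eq:rel}
\lse-\theta^*=w_n+\op(1)\,|w_n|
\end{equation}
with probability tending to $1$. Since $w_n=\Op(n^{-1/2})$, this proves (\ref{eq:lin}).

For the limit law we use the Lindeberg--Feller Theorem \cite[Proposition 2.27]{vdV}: if for each $n$
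the vectors $Z_{n,1},\ldots,Z_{n,n}$ are independent and centered, if
$\sum_k\esp Z_{n,k}Z_{n,k}^T\to\Gamma$, and if
$\sum_k\esp\{\|Z_{n,k}\|^21_{\|Z_{n,k}\|>\eta}\}\to0$ for every $\eta>0$, then $\sum_kZ_{n,k}$
converges in law to ${\cal N}(0,\Gamma)$. Take $Z_{n,k}=n^{-1/2}\xi_k\dot f(t_k)$. The first sum is
a Riemann sum for $\int_0^1v\,\dot f\dot f^Tdt=I_\Psi+\sigma^2I_R$. With $b=\max_t\|\dot f(t)\|$, the
second one is at most
\[
b^2\sup_{t\in[0,1]}\esp\bigl\{\zeta(t)^21_{b|\zeta(t)|>\eta\sqrt n}\bigr\}.
\]
This tends to $0$, because
$\zeta(t)^2\le3\bigl(\Psi[S_{\theta^*}(t)+\e_1,t]^2+\|f_{\theta^*}\|_\infty^2+V_1^2\bigr)$ and the
right-hand side is a uniformly integrable family by Assumption \ref{ass:mom}. The limit law now
follows from (\ref{eq:lin}) and Slutsky's Lemma.
\end{proof}

\subsection{Application to BOT}

Let $\Psi$ be given by (\ref{eq:bot}), with $O$ continuous. Suppose that $S_\theta(t)$ is continuous
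on $\Theta\times[0,1]$, and has two derivatives in $\theta$ which are continuous on $U\times[0,1]$.
Let
\[
r=\min_{\theta,t}|S_\theta(t)_1-O_1(t)|,\qquad R_{\min}=\min_{\theta,t}\|S_\theta(t)-O(t)\|\ge r .
\]
Assumption \ref{ass:obs} and the invertibility of $I_R$ depend on the manoeuvres of the observer,
and are discussed in \cite[Section 2.3]{GL}. Assumption \ref{ass:mean} comes from the symmetry
argument given there, which we recall in complex notation.

\begin{prop}
\label{prop:bot}
If the law of $\e_1$ is invariant under orthogonal maps and $\|\e_1\|<r$ almost surely, then
Assumptions \ref{ass:mean}, \ref{ass:mom} and \ref{ass:smooth} hold. Moreover $I_\Psi\le A^2I_R$ in
the order of symmetric matrices, where $A^2=\pi^2\,\esp\|\e_1\|^2/(4R_{\min}^2)$.
\end{prop}

\begin{proof}
The denominator in (\ref{eq:bot}) does not vanish on the open disc of center $S_\theta(t)$ and
radius $r$. As $\Psi$ is bounded, Assumptions \ref{ass:mom} and \ref{ass:smooth} follow from
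dominated convergence and the chain rule. Identify $\R^2$ with $\mathbb{C}$ and put
$z=S_\theta(t)-O(t)$. On the same disc, $\Psi(\cdot,t)$ is a continuous polar angle around $O(t)$,
up to an additive constant. So
\[
\Psi[S_\theta(t)+\e_1,t]-f_\theta(t)=\mathrm{Arg}(1+\e_1/z).
\]
This variable is centered, since $\e_1/z$ has the same law as its conjugate. Its absolute value is
at most $\arcsin(\|\e_1\|/R_{\min})\le\pi\|\e_1\|/(2R_{\min})$, which gives the bound on $I_\Psi$.
\end{proof}

The asymptotic covariance in Theorem \ref{theo:clt} is then at most $(A^2+\sigma^2)I_R^{-1}$, which
leads to conservative confidence ellipsoids as in \cite{GL}.

The bound on $\|\e_1\|$ is not imposed in \cite{GL}, but isotropy alone does not imply Assumption
\ref{ass:mean} when (\ref{eq:bot}) is read with the principal branch of $\arctan$. Indeed, let
$\e_1=\lambda G$ with $G$ standard gaussian in $\R^2$. As $\lambda\to\infty$, the mean of
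$\Psi[S_\theta(t)+\e_1,t]$ tends to $\esp\arctan(G_2/G_1)=0$, whatever the value of $f_\theta(t)$.
This point concerns only the application, and has no effect on Theorems \ref{theo:cons} and
\ref{theo:clt}.

\section{Further considerations}
\label{sec:further}

Since only values of $M_n$ were compared, Assumption \ref{ass:smooth} may be replaced by the
expansion (\ref{eq:taylor}) at the single interior point $\theta^*$, for some continuous $\dot f$ and
$\ddot f$. No derivative has to exist elsewhere. Also, $\lse$ need only minimize $M_n$ up to
$\op(1/n)$. The proof of consistency is unchanged, and a term $\op(1/n)$ is added to the bounds in
(\ref{eq:compare}), which does not affect (\ref{eq:lin}).

An extension to dependent trajectory noise is suggested in \cite[Section 4]{GL}, where limit
theorems for strongly mixing sequences are proved for that purpose. The proofs of Theorem
\ref{theo:cons} and of (\ref{eq:rel}) use only that $L_n=\Op(1)$ and that $\ip{\xi}{h}=\op(1)$ for
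each continuous $h$, with no rate. Assumption \ref{ass:iid} may thus be replaced by the following
one.

\begin{assumption}
\label{ass:dep}
The $\e_k$ have a common law, and there is a sequence $(c_\ell)_{\ell\ge0}$ tending to $0$ such
that, for all $j$, $k$ and all $s,t\in[0,1]$,
\[
\bigl|\Cov\bigl(\Psi[S_{\theta^*}(s)+\e_j,s],\,\Psi[S_{\theta^*}(t)+\e_k,t]\bigr)\bigr|
\le c_{|j-k|}.
\]
\end{assumption}

\begin{prop}
\label{prop:dep}
Suppose that Assumptions \ref{ass:obs} to \ref{ass:dep} hold and that $I_R$ is invertible. Then
$\lse$ is consistent and satisfies (\ref{eq:rel}). In particular, if $a_nw_n$ converges in law for
some real sequence $(a_n)$, then $a_n(\lse-\theta^*)$ has the same limit law.
\end{prop}

\begin{proof}
The bound on $\esp L_n$ in Lemma \ref{lem:noise} does not use independence. For real continuous $h$,
\[
\esp\ip{\xi}{h}^2\le\frac{\|h\|_\infty^2}{n}\Bigl(\sigma^2+2\sum_{\ell=0}^{n-1}c_\ell\Bigr),
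\]
which tends to $0$ by Ces\`aro's Lemma. The proofs of Theorem \ref{theo:cons} and of (\ref{eq:rel})
therefore apply. If $a_nw_n$ converges in law, it is $\Op(1)$, and (\ref{eq:rel}) gives
$a_n(\lse-\theta^*)=a_nw_n+\op(1)$.
\end{proof}

The sequence $(c_\ell)$ need not be summable. Long range dependence is thus allowed, and the right
normalization $a_n$ may then be of smaller order than $\sqrt n$.

\end{document}
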